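# The Insertion-Loss Limit of Programmable Photonics

Claude

*Autonomous unpublished manuscript*

**Tunable elements absorb light, and for interferometer meshes the phase bound of Hamerly et al. implies an insertion loss that grows as $\sqrt N$ in decibels. We determine how far an arbitrary passive linear network, resonant or not, can improve on this. Our phase shifters have a tuning-independent loss, swing by at most $\pm\Lambda$ radians per neper of that loss, and may share controls. With $2N^2$ controls, the best power transmission for exactly realizing typical complex matrices with independent uniform entries is $(1+o(1))\Lambda^2/24N$ whenever $N\gg\Lambda^2\sqrt{\log N}$. An idealized resonant crossbar attains it. For fixed $\Lambda$, an $O(1/N)$ ceiling survives any constant-factor surplus of controls and a sufficiently small constant error. For exact Haar-random unitaries at a common loss, and fixed $\Lambda$, there is a threshold. With $N^2$ controls every passive network loses $\Omega(\sqrt N)$ dB. With $KN^2$ controls the optimal loss is $\Theta(\log N)$ dB for fixed $K>1$, and $10\log_{10}N+O(1)$ dB for fixed $K>2$.**

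---

The case for large optical matrix multipliers rests on a scaling argument. An $N\times N$ circuit performs $N^2$ multiply-accumulates (MACs) but illuminates only $N$ detectors, so the optical energy per MAC should fall as $1/N$ [2, 3]. This presumes that the circuit stays transparent as it grows. Hamerly et al. [1] showed that a universal interferometer with $N^2$ phase shifters needs an average phase of at least $0.98/\sqrt N$. If a phase shift of $\pi$ costs a loss $\alpha_\pi$, their estimate for the loss of a mesh is therefore at least $0.31\,\alpha_\pi\sqrt N$, and the transmission is exponentially small in $\sqrt N$.

A bound on phase is not a bound on loss for other architectures, since a shifter may be weakly illuminated or placed in a resonator. Crossbars trade accumulated loss for fan-out loss [4, 5], and perturbative programming trades it for a fixed overhead [6]. There are also limits that hold in every passive structure [7, 8]. The closest to ours is due to Nadarloo and Gholami Ahangaran [8]. In the notation below, it says that a mesh that switches between $U$ and $-U$ has a loss $\ell$ with $\sinh\ell\ge1/\Lambda$. This floor does not depend on $N$, so it leaves open whether a large circuit must be dark.

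In this paper, we show that it must, as long as it has $O(N^2)$ independent controls. First, we combine an energy sum rule with the volume argument of [1] to bound the transmission of every passive network by $O(1/N)$, and we extend the bound to redundant controls and finite precision. Second, we construct a resonant crossbar that attains the bound for uniform weights, constant included. Finally, we show that the $\sqrt N$ dB law binds all exactly unitary circuits with $N^2$ controls, but that any fixed fraction of extra controls reduces the loss to $O(\log N)$ dB. Table 1 collects the results.

| Targets | Controls | Every passive circuit | Achieved |
|---|---|---|---|
| Uniform | $2N^2$ | $\eta\le(1+o(1))\Lambda^2/24N$ | $\eta=(1-o(1))\Lambda^2/24N$ |
| Haar | $N^2$ | $\ell\ge1.32\sqrt N/\Lambda$ | $\ell=O(\sqrt{N\log N}/\Lambda)$ |
| Haar | $KN^2$, $K>1$ | $\ell\ge\frac12\log N-O(1)$ | $\ell=O(\log N)$ |
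| Haar | $KN^2$, $K>2$ | $\ell\ge\frac12\log N-O(1)$ | $\ell=\frac12\log N+O(1)$ |

*Table 1. Transmission $\eta=e^{-2\ell}$ for exact realization in the model of Sec. 1.1, with $\Lambda$ and $K$ fixed and $N\to\infty$.*

## 1. Information-Theoretic Loss Bound

Sec. 1.1 sets up the model and Sec. 1.2 proves the basic bound. Sec. 1.3 carries it over to the loss model of [1], and Sec. 1.4 treats redundant controls and inexact programming.

### 1.1 Definitions

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are natural unless marked.

*1. Circuit Model.* A circuit consists of any finite number $m$ of phase shifters in a fixed passive linear network, operated at one frequency. The network is a matrix $S$ on $\mathbb C^N\oplus\mathbb C^m$ with $\|S\|_{\rm op}\le1$. It maps the inputs and the waves leaving the shifters to the outputs and the waves entering the shifters. If the shifters transmit $Z=\mathrm{diag}(z_1,\dots,z_m)$, the circuit realizes

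$$T=S_{11}+S_{12}Z(I-S_{22}Z)^{-1}S_{21}.\tag{1}$$

This allows auxiliary modes, resonators, nonreciprocal elements and fixed losses.

*2. Controls and Loss.* There are $n$ independent real controls $x\in[-\Lambda,\Lambda]^n$, and

$$z_k=e^{-\gamma_k+i\psi_k},\qquad \psi_k=\gamma_k\sum_jc_{kj}x_j,\qquad\sum_j|c_{kj}|\le1.\tag{2}$$

The losses $\gamma_k>0$ and the real weights $c_{kj}$ are chosen at fabrication. One control may drive many shifters, as in a push-pull pair or a multimode pixel. Since loss and swing both scale with length, $\Lambda$ is a property of the platform. A shifter with range $\pm\pi$ and 1 dB of loss has $\Lambda\approx27.3$.

*3. Target Distributions.* We consider three ensembles of targets $M$.

- *Uniform:* the real and imaginary parts of all entries are independent and uniform on $[-h,h]$.
- *Gaussian:* they are independent centered Gaussians of variance $\sigma^2$.
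- *Haar:* $M=e^{-\ell}U$, with $U$ Haar-random and $\ell$ the same for all targets.

The *transmission* is $\eta=\mathbb E\|M\|^2/N$, which equals $2Nh^2/3$, $2N\sigma^2$ and $e^{-2\ell}$ respectively. A circuit *realizes* an ensemble if, with probability at least $1/2$, some setting gives $T(x)=M$. It does so *to error* $\epsilon$ if we only require $\|T(x)-M\|\le\epsilon\sqrt{\eta N}$.

We use the volume of $U(N)$ in the Frobenius metric. For all large $N$,

$$\mathrm{vol}\,U(N)=\frac{(2\pi)^{N(N+1)/2}}{\prod_{k<N}k!}\ge\Big(\frac{2\pi e^{3/2}}N\Big)^{N^2/2},\tag{3}$$

since by the asymptotics of the Barnes $G$-function the ratio of the two sides grows as $N^{1/12}$.

### 1.2 Deriving the Bound

A shifter can affect the output only if light reaches it, and it absorbs some of that light. The following lemma makes this quantitative. Forward and adjoint energy balances of this kind appear in [7, 8]. Here we sum them over all ports and controls.

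**Lemma 1.** *The map $T$ is holomorphic on the tube $\{x\in\mathbb C^n:|\mathrm{Im}\,x_j|<1\text{ for all }j\}$, and $\|T\|_{\rm op}\le1$ there. For real $x$,*

$$\sum_j\|\partial_jT\|\le\tfrac12\big(N-\|T\|^2\big).\tag{4}$$

*Proof.* On the tube $|z_k|<1$, so (1) is holomorphic. Put $A=(I-S_{22}Z)^{-1}S_{21}$ and $B=S_{12}(I-ZS_{22})^{-1}$. Then $dT=B\,dZ\,A$, and

$$S\begin{bmatrix}I\\ZA\end{bmatrix}=\begin{bmatrix}T\\A\end{bmatrix},\qquad\begin{bmatrix}I&BZ\end{bmatrix}S=\begin{bmatrix}T&B\end{bmatrix}.$$

As $S$ is a contraction, $A^\dagger(I-Z^\dagger Z)A\le I-T^\dagger T$ and $B(I-ZZ^\dagger)B^\dagger\le I-TT^\dagger$. In particular $\|T\|_{\rm op}\le1$. Let $a_k$ be the rows of $A$ and $b_k$ the columns of $B$. Taking traces gives

$$\sum_k(1-|z_k|^2)|a_k|^2\le N-\|T\|^2,\qquad\sum_k(1-|z_k|^2)|b_k|^2\le N-\|T\|^2.\tag{5}$$

For real $x$ we have $\sum_j|\partial_jz_k|\le\gamma_ke^{-\gamma_k}\le\frac12(1-|z_k|^2)$. Hence $\sum_j\|\partial_jT\|\le\frac12\sum_k(1-|z_k|^2)|a_k||b_k|$, and Cauchy–Schwarz gives (4). ∎

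We now bound a Jacobian, as in [1]. Let $\mathcal R_t$ be the set of reachable matrices with $\|T\|^2\ge tN$. By the Hadamard and AM–GM inequalities, the $n$-dimensional Jacobian of $T$ is at most $(\sum_j\|\partial_jT\|/n)^n$. The control cube has volume $(2\Lambda)^n$, so the area formula gives

$$\mathrm{vol}_n(\mathcal R_t)\le\Big(\frac{(1-t)\Lambda N}n\Big)^n.\tag{6}$$

**Theorem 1.** *A circuit with $2N^2$ controls that realizes the uniform ensemble satisfies*

$$\eta\le2^{1/N^2}\frac{\Lambda^2}{24N}.$$

*For the Gaussian ensemble, it satisfies $\eta\le(1+O(1/N))\,\Lambda^2/(4\pi eN)$.*

*Proof.* With $n=2N^2$ and $t=0$, the reachable volume is at most $(\Lambda/2N)^n$. In the uniform case it must be at least $\frac12(2h)^n$. Thus $h\le2^{1/n}\Lambda/4N$, which is the first claim.

In the Gaussian case, Chebyshev's inequality gives $\|M\|^2/\sigma^2\ge n-\sqrt{8n}$ with probability at least $3/4$. On this event the density is at most $e^{\sqrt{2n}}(2\pi e\sigma^2)^{-n/2}$. Hence

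$$\tfrac14\le e^{\sqrt{2n}}(2\pi e\sigma^2)^{-n/2}(\Lambda/2N)^n,$$

and the second claim follows. ∎

For $\Lambda=27.3$ the uniform bound is about $31/N$, or 15 dB of loss at $N=1024$. Volume is translation invariant, so encoding the target as an offset from a fixed matrix [6] does not evade it.

The theorem also limits energy efficiency. An isotropic input of $P$ photons delivers $\eta P/N$ photons per output on average. Delivering $n_{\rm ph}$ photons per output therefore costs $n_{\rm ph}/\eta N$ photons per MAC. For uniform weights and $2N^2$ controls this is at least $(24-o(1))\,n_{\rm ph}/\Lambda^2$, however large the circuit.

### 1.3 Loss Proportional to Phase

In the loss model of [1], an undriven shifter is lossless. The bound persists in that model for feedforward circuits, meaning that $S_{22}$ is strictly lower triangular. This class includes the diamond and PILOSS meshes studied there.

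**Proposition 2.** *Consider a feedforward circuit with $n$ independently driven shifters $z_k=e^{i\psi_k-\zeta|\psi_k|}$, where $\psi_k\in[-\pi,\pi]$ and $\zeta>0$. Then (6) and Theorem 1 hold with $\Lambda$ replaced by*

$$\Lambda_\zeta=\frac{2e\sqrt{1+\zeta^2}}{\zeta\,(1+e^{-\pi\zeta})}.$$

*Proof.* The balances (5) still hold. Now $a_k$ depends only on earlier phases and $b_k$ only on later ones. Let $E$ be the set of settings in one orthant with $\|T\|^2\ge tN$, and put $p_k=(1-|z_k|)|a_k|^2$.

Where no $a_k$ vanishes, the map $\psi\mapsto p$ is triangular and injective, with Jacobian $\prod_k\zeta|z_k||a_k|^2$. By (5), it sends $E$ into the simplex $\sum_kp_k\le P_0$, where $P_0=(1-t)N/(1+e^{-\pi\zeta})$. Therefore

$$\int_E\prod_k\zeta|z_k||a_k|^2\,d\psi\le\frac{P_0^n}{n!}.$$

The same holds with $b_k$ in place of $a_k$. Since $\|\partial_kT\|=\sqrt{1+\zeta^2}\,|z_k||a_k||b_k|$, Cauchy–Schwarz bounds $\int_E\prod_k\|\partial_kT\|\,d\psi$ by $(P_0\sqrt{1+\zeta^2}/\zeta)^n/n!$. Sum over the $2^n$ orthants and use $n!\ge(n/e)^n$. ∎

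For $\alpha_\pi=1$ dB and Gaussian targets, this gives $\eta\lesssim180/N$.

### 1.4 Redundant Controls and Finite Precision

A Jacobian bound says nothing once the controls outnumber the dimensions of the target, an obstacle raised in [1]. We replace it by a covering argument that uses holomorphy.

**Theorem 3.** *Let $K\ge1$, $Q=(16+41\Lambda)^K$, and let $N$ be large. Suppose a circuit of Sec. 1.1 with at most $KN^2$ controls realizes one of the three ensembles to error $\epsilon\le1/(8Q)$. Then*

$$\eta\le(64Q)^2/N.$$

We need two lemmas.

**Lemma 2.** *Let $H_j$ be $N\times N$ matrices with $\|\sum_jy_jH_j\|_{\rm op}\le c$ for all $y_j\in[-1,1]$. Then $\sum_j\|H_j\|\le2Nc$.*

*Proof.* Let $u,v$ be independent standard complex Gaussian vectors. A suitable choice of signs $y_j$ gives $\sum_j|\mathrm{Re}\,u^\dagger H_jv|\le c|u||v|$, and the right side has mean at most $cN$.

For any $H$, we have $\mathbb E|\mathrm{Re}\,u^\dagger Hv|=\mathbb E|Hv|/\sqrt\pi$. In a singular basis of $H$ there are weights $\lambda_i\ge0$ summing to one with

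$$|Hv|=\|H\|\Big(\sum_i\lambda_i|v_i|^2\Big)^{1/2}\ge\|H\|\sum_i\lambda_i|v_i|.$$

As $\mathbb E|v_i|=\sqrt\pi/2$, we get $\mathbb E|\mathrm{Re}\,u^\dagger Hv|\ge\|H\|/2$. ∎

**Lemma 3.** *The reachable set of a circuit with $n$ controls is covered by at most $4(16+41\Lambda)^n$ Frobenius balls of radius $8N/\sqrt n$.*

*Proof.* We show that every reachable matrix is approximated by a large volume of complex settings. The method is a random perturbation in the spirit of Maurey's argument [10].

*Step 1: sensitivities.* Take a point $\xi$ of the tube whose coordinates in a set $J$ are real. Put $T_{j,d}=\partial_j^dT(\xi)/d!$ for $j\in J$ and $d\ge1$. The function $T(\xi+\delta)$ is a contraction on the unit polydisc in the variables $\delta_j$, $j\in J$.

Average it over multiplication of the $\delta_j$ by independent $d$-th roots of unity. Then extract the homogeneous part of degree $d$ by integrating over a common phase. Neither operation increases the supremum norm, and what remains is $\sum_{j\in J}T_{j,d}\,\delta_j^d$. Lemma 2 gives $\sum_{j\in J}\|T_{j,d}\|\le2N$. Thus $\Gamma_j=\sum_{d\ge1}2^{1-d}\|T_{j,d}\|$ satisfies

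$$\sum_{j\in J}\Gamma_j\le4N,\qquad\|T(\xi+\delta e_j)-T(\xi)\|\le|\delta|\,\Gamma_j\quad\text{for }|\delta|\le\tfrac12.$$

*Step 2: a martingale.* Set $s=4N/n$ and start at a real setting $x$. Visit the coordinates once each, in uniformly random order. On visiting $j$, evaluate $\Gamma_j$ at the current point, and add to that coordinate a uniform point of the complex disc of radius

$$r_j=\frac1{2(1+\Gamma_j/s)}.$$

Call the endpoint $\hat x$. By the mean value property, each increment of $T$ has conditional mean zero. Its norm is at most $r_j\Gamma_j\le s/2$. Hence $\mathbb E\|T(\hat x)-T(x)\|^2\le ns^2/4$, and with probability at least $3/4$,

$$\|T(\hat x)-T(x)\|\le s\sqrt n=4N/\sqrt n.\tag{7}$$

When $k$ coordinates remain unvisited, Step 1 shows that the next factor $1+\Gamma_j/s$ has conditional mean at most $1+n/k$. The product of all $n$ factors therefore has mean at most $\binom{2n}n\le4^n/2$. By Markov's inequality, $\prod_jr_j\ge8^{-n}$ with probability at least $1/2$.

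*Step 3: packing.* For some fixed order, both events hold together with probability at least $1/4$. Given the order, each $r_j$ is a function of the coordinates moved before it. So the density of $\hat x$ on its support is $\prod_j(\pi r_j^2)^{-1}$, which is at most $(64/\pi)^n$ on the second event.

Let $\Omega\subset\mathbb C$ be the set of points within $1/2$ of $[-\Lambda,\Lambda]$. Its area is $2\Lambda+\pi/4$. We have shown that the points $\hat x\in\Omega^n$ satisfying (7) have volume at least $\frac14(\pi/64)^n$. These sets are disjoint for reachable matrices that are more than $8N/\sqrt n$ apart. A maximal family of such matrices thus has at most $4(16+128\Lambda/\pi)^n$ members, and they are the centers of the required cover. ∎

*Proof of Theorem 3.* Each ensemble satisfies, for every matrix $Y$ and $\delta>0$,

$$\Pr\big[\|M-Y\|\le\delta\sqrt{\eta N}\,\big]\le(\pi\delta)^{N^2}.\tag{8}$$

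To see this, recall that a ball of radius $r$ in $\mathbb R^D$ has volume at most $(2\pi er^2/D)^{D/2}$. For the uniform and Gaussian ensembles, multiplying by the maximal density gives at most $(\sqrt e\,\delta)^{2N^2}$, which implies (8).

For the Haar ensemble, fix any unitary $U_0$ for which the event holds. Every other such $U$ has $\|U-U_0\|\le2\delta\sqrt N$, so $U=U_0e^{iH}$ with $H$ Hermitian and $\|H\|\le\pi\delta\sqrt N$. The map $H\mapsto e^{iH}$ is 1-Lipschitz, and dividing the ball volume by (3) gives (8).

Add unused controls if necessary so that $n\ge N^2$. The balls of Lemma 3 then have radius at most 8. With $\delta=\epsilon+8/\sqrt{\eta N}$, a union bound gives $\frac12\le4(\pi Q\delta)^{N^2}$. For $N\ge3$ this forces $\delta\ge1/(4Q)$. Hence $8/\sqrt{\eta N}\ge1/(8Q)$. ∎

Some limit on the number of controls is necessary. Nehoran, Slote and Yuen [9] approximate any unitary with three diagonal phase operations on an exponentially larger space. Read as an optical circuit, this has just three lossy layers.

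## 2. Saturating the Bound with a Resonant Crossbar

Equality in (4) requires that all light that is not transmitted be absorbed in the shifters, for both forward and backward illumination. This suggests critical coupling on both sides. We attach a cavity mode to each input and each output, and let the shifters load superpositions of these modes. The construction is idealized: the passive junction is lossless and the shifters may be arbitrarily short.

### 2.1 Transfer Matrix

Let $F$ be a real $N\times N'$ matrix with $FF^T=I$ and columns $f_\mu$. The plain crossbar has $F=I$. The $2NN'$ controls are the real and imaginary parts of the entries of a matrix $X\in\mathbb C^{N'\times N}$.

For each triple $k=(\mu,\nu,\omega)$ with $\omega\in\{\pm1,\pm i\}$, take one shifter with loss $\gamma$ and phase $\gamma\,\mathrm{Re}(\bar\omega X_{\mu\nu})$. Each control thus drives a push-pull pair. Assign to shifter $k$ the vector

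$$v_k=\frac12\begin{bmatrix}e_\nu/\sqrt{N'}\\ \omega f_\mu/\sqrt N\end{bmatrix}\in\mathbb C^{2N}.$$

Let $V$ have rows $v_k^\dagger$. Summing over $\omega$ cancels the cross terms, so $V^\dagger V=I$.

Fix $g>0$ and put $\kappa=\sqrt{2g/\gamma}$. Let $\Pi$ be the orthogonal projector onto $\{(u,\kappa Vu):u\in\mathbb C^{2N}\}$. We join the shifters to $2N$ external ports through the unitary junction $2\Pi-I$. Light enters at the first $N$ ports and is read at the last $N$.

Let $(\alpha,Z\beta')$ be the waves entering the junction and $(\beta,\beta')$ those leaving it. Their sum lies in the range of $\Pi$ and their difference is orthogonal to it:

$$(I+Z)\beta'=\kappa V(\alpha+\beta),\qquad\alpha-\beta=\kappa V^\dagger(I-Z)\beta'.$$

Eliminating $\beta'$ gives $\beta=[2(I+Y)^{-1}-I]\alpha$, where

$$Y=\kappa^2\sum_k\frac{1-z_k}{1+z_k}\,v_kv_k^\dagger\;\xrightarrow{\ \gamma\to0\ }\;gI-ig\begin{bmatrix}0&W^\dagger\\W&0\end{bmatrix},\qquad W=\frac{FX}{2\sqrt{NN'}}.$$

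Here we used $\sum_\omega\mathrm{Re}(\bar\omega z)=0$ and $\sum_\omega\omega\,\mathrm{Re}(\bar\omega z)=2z$. The convergence is uniform over the control cube. Taking the lower left block and removing a fixed factor $i$, we find the limiting transfer matrix

$$T_0=2gW\big[(1+g)^2+g^2W^\dagger W\big]^{-1}.\tag{9}$$

On $\|W\|_{\rm op}<(1+g)/g$, this map applies a strictly increasing function to the singular values. It is therefore a homeomorphism onto the ball $\|T_0\|_{\rm op}<1/(1+g)$.

Suppose a target equals $T_0$ at such a $W$, with $X$ in the interior of the control cube. Apply Lemma 4 of Appendix A to the settings $X+F^T\Delta$, where $\Delta\in\mathbb C^{N\times N}$ is small. It shows that a neighborhood of the target is reached *exactly* for all sufficiently small $\gamma>0$. So it suffices to program (9).

### 2.2 Uniform Targets

**Theorem 4.** *Fix $\epsilon\in(0,1)$, and let $N\to\infty$ with $\Lambda^2\sqrt{\log N}/N\to0$. A resonant crossbar with $2N^2$ controls exactly realizes a uniform target of transmission $(1-\epsilon)^2\Lambda^2/24N$ with probability tending to one.*

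*Proof.* Take $F=I$, $g=1$ and $h=(1-\epsilon)\Lambda/4N$. The function $C(u)=(1-\sqrt{1-4u})/2u$ satisfies $C=1+uC^2$. Using this identity, one checks that for $\|M\|_{\rm op}<1/2$ the equation $T_0=M$ is solved by

$$X=4N\,M\,C(M^\dagger M),$$

with $\|W\|_{\rm op}<2$. Write $X=4N(M+R)$. It suffices to show that the real and imaginary parts of all entries of $R$ are smaller than $\epsilon h$ in modulus, for then $X$ is interior.

Put $\theta=3h\sqrt N$, so that $\theta^4\log N\to0$. An $N\times N$ real matrix with i.i.d. bounded centered entries of unit variance has operator norm $(2+o(1))\sqrt N$ in probability [11]. Applying this to the real and imaginary parts gives $\|M\|_{\rm op}\le\theta$ with probability tending to one.

Let $\phi(s)=s(C(s^2)-1)$ on $[-\theta,\theta]$, continued by constants outside. This function is odd, and it is $4\theta^2$-Lipschitz for small $\theta$. Let $\tilde R(M)$ be the result of applying $\phi$ to the singular values of $M$. Then $\tilde R=R$ whenever $\|M\|_{\rm op}\le\theta$.

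A Lipschitz function of Hermitian matrices has the same Lipschitz constant in the Frobenius norm. Applied to the Hermitian dilation of $M$, this shows that $\tilde R$ is $4\theta^2$-Lipschitz. Negating a row of $M$ negates that row of $\tilde R$, so $\mathbb E\tilde R=0$. Finally, a uniform variable on $[-h,h]$ is an $h$-Lipschitz function of a standard Gaussian.

By Gaussian concentration, each of the $2N^2$ real coordinates of $\tilde R$ reaches modulus $\epsilon h$ with probability at most $2\exp(-\epsilon^2/32\theta^4)$. The union bound tends to zero. ∎

Theorems 1 and 4 show that the constant $1/24$ is exact in this regime.

## 3. Unitary Targets: A Threshold at $N^2$ Controls

We return to the main ensemble of [1]. For $n=N^2$, taking $t=\eta$ in (6) and using (3) already gives $\sinh\ell\ge2.65\sqrt N/\Lambda$ for large $N$. This is $2.65\sqrt N$ times the floor of [8], and its constant is that of the $L_\infty$ bound in [1]. It still permits a logarithmic loss. Whether such a loss is attainable depends on the number of controls.

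**Theorem 5.** *In the model of Sec. 1.1, the following hold for large $N$.*

*(a) Every circuit with $N^2$ controls that realizes the Haar ensemble has $\ell\ge1.32\sqrt N/\Lambda$.*

*(b) Some feedforward circuit with $N^2$ controls realizes it with $\ell=O(\sqrt{N\log N}/\Lambda)$.*

*(c) For fixed $K>1$ and $\Lambda$, some feedforward circuit with at most $KN^2$ controls reaches $e^{-\ell}U$ for every unitary $U$, with $\ell=O(\log N)$.*

*(d) For fixed $K>2$, a resonant crossbar with at most $KN^2$ controls reaches $e^{-\ell}U$ for every unitary $U$, with $\sinh\ell=C_K\sqrt N/\Lambda$. The constant $C_K$ depends only on $K$.*

By Theorem 3, for fixed $\Lambda$, part (c) is optimal up to a constant factor and part (d) up to an additive constant in $\ell$. We prove (a) and (d) here, and (b) and (c) in Appendix B.

### 3.1 Minimal Circuits

The idea behind (a) is that a circuit with no spare controls is forced to be unitary, up to its loss, at every real setting.

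Put $G=e^\ell T$. The settings at which $G$ is unitary are mapped onto a subset of $U(N)$ of positive $N^2$-dimensional volume. Since $G$ is Lipschitz on the cube and $n=N^2$, these settings have positive Lebesgue measure. The function $G^\dagger G-I$ is real analytic on $\mathbb R^n$, so it vanishes identically. Thus $G^\dagger\partial_jG=iH_j$ with $H_j$ Hermitian.

Fix a real $x$ and $y\in[-1,1]^n$, and let $f(\tau)=G(x+\tau y)$. By Lemma 1, $f$ is holomorphic with $\|f\|_{\rm op}\le e^\ell$ on $|\mathrm{Im}\,\tau|<1$. On the real axis its norm is one. The three-lines theorem gives $\|f(it)\|_{\rm op}\le e^{\ell|t|}$ for $|t|<1$. On the other hand,

$$f(it)=G(x)\Big(I-t\sum_jy_jH_j+O(t^2)\Big).$$

Letting $t\to0$ from both sides shows that $\|\sum_jy_jH_j\|_{\rm op}\le\ell$. Lemma 2 now gives

$$\sum_j\|\partial_jG\|\le2N\ell.$$

For large $\ell$ this is exponentially stronger than the bound $N\sinh\ell$ supplied by (4). The Jacobian argument of Sec. 1.2 yields

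$$\tfrac12\mathrm{vol}\,U(N)\le(4\Lambda\ell/N)^{N^2}.$$

By (3), $\ell\ge2^{-1/N^2}\sqrt{\pi e^{3/2}N/8}\,/\Lambda$. Since $\sqrt{\pi e^{3/2}/8}>1.326$, this proves (a). ∎

### 3.2 Redundant Circuits

For (d), set $W=\rho U$ and $g=(1+\rho^2)^{-1/2}$ in (9). Then $\rho<(1+g)/g$, and

$$T_0=\frac{\rho}{1+\sqrt{1+\rho^2}}\,U,\qquad\text{that is,}\qquad\sinh\ell=\frac1\rho.$$

We need $\rho$ of order $\Lambda/\sqrt N$ even when $U$ has large entries, and for this we use Kashin's theorem [12, 13]. For each $\lambda>1$ it provides a constant $L$ with the following property. For every $N$ and $N'=\lfloor\lambda N\rfloor$ there is a real $N\times N'$ matrix $F$ with $FF^T=I$ such that every $u\in\mathbb R^N$ can be written as $u=Fv$ with $\max_\mu|v_\mu|\le L|u|/\sqrt{N'}$.

Take $\lambda=K/2$, so that the crossbar has at most $KN^2$ controls. Apply the theorem to the real and imaginary parts of each column of $U$. This gives a setting with $W=\rho U$ whose controls are at most $2L\rho\sqrt N$ in modulus. It is interior for $\rho=\Lambda/(3L\sqrt N)$.

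By Sec. 2.1, a neighborhood of each target is reached exactly for all small $\gamma$. By compactness of $U(N)$, one $\gamma>0$ serves for all targets. This proves (d) with $C_K=3L$. ∎

## 4. Conclusion

The $\sqrt N$ dB loss of phase-efficient meshes can be reduced to $10\log_{10}N+O(1)$ dB. On a fixed lossy platform with $O(N^2)$ controls, no passive network can reduce it further. For such circuits the optical energy per MAC, at a fixed number of photons per output, is bounded below independently of $N$. For uniform weights and $2N^2$ controls, the asymptotic optimum is exactly $24/\Lambda^2$ photons per MAC for each photon delivered per output.

Several questions remain open.

- The constant in Theorem 3 is large and grows exponentially with $K$, so it is informative only asymptotically. The true tradeoff between controls and loss, up to the exponentially large circuits of [9], is unknown.
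- We have not shown that the Gaussian constant in Theorem 1, or the constant in Proposition 2, can be attained.
- For unitaries, a factor $\sqrt{\log N}$ remains at $K=1$, and the coefficient of $\log N$ is undetermined for $1<K\le2$. The proof of Theorem 5(a) uses both exactness and a common loss for all targets.
- The resonant crossbar ignores footprint, bandwidth and loss in its passive parts. The lower bounds hold with these included, but they will affect how closely a device can approach the limit.

## Appendix

### A. From Limits to Exact Realizations

**Lemma 4.** *Let $f_\delta$ and $f$ be continuous maps from a closed ball centered at $x_0\in\mathbb R^d$ to a $d$-dimensional manifold, with $f_\delta\to f$ uniformly as $\delta\to0$. Suppose $f$ is a local homeomorphism at $x_0$. Then a fixed neighborhood of $f(x_0)$ lies in the image of $f_\delta$ for all small $\delta$.*

*Proof.* Choose a small closed ball $B$ of radius $r$ around $x_0$. For small $\delta$, the map $f^{-1}\circ f_\delta$ is defined on $B$ and moves points by at most $r/2$. If $|y-x_0|\le r/2$, then $x\mapsto y+x-f^{-1}(f_\delta(x))$ maps $B$ into itself. Brouwer's theorem gives a fixed point, at which $f_\delta(x)=f(y)$. ∎

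If the lemma applies to a random target with probability $p$, then one sufficiently small $\delta$ works with probability as close to $p$ as we like.

### B. Feedforward Circuits for Theorem 5(b) and (c)

*Part (b).* We implement the generator of $U$, whose entries are small, as observed in [3]. Put $t=4\sqrt{3\log N/N}$. Let the $N^2$ controls linearly parametrize a Hermitian matrix $H(x)$. Its diagonal entries range over $[-4,4]$, and the real and imaginary parts of its other entries range over $[-t,t]$.

Split the pairs of modes into at most $N$ matchings, and approximate $e^{iH(x)}$ by a product formula with $L$ rounds. Each round has one diagonal layer, with shifters of loss $4/(\Lambda L)$. It also has two layers per matching, for the real and imaginary parts. Each two-mode rotation in these layers is a push-pull pair of loss $t/(\Lambda L)$ between fixed splitters. Idle modes receive an equal fixed attenuation.

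The circuit realizes $e^{-\ell}U_L(x)$, where $U_L(x)$ is unitary and $\ell\le(4+2Nt)/\Lambda$. As $L\to\infty$, $U_L(x)\to e^{iH(x)}$ uniformly.

For Haar-random $U$, the principal generator $H=-i\log U$ has $\|H\|_{\rm op}<\pi$ almost surely, and the exponential map is a local homeomorphism there. The off-diagonal part of each column of $H$ is isotropic in $\mathbb C^{N-1}$ and has norm below $\pi$. Hence, for $\mu\ne\nu$,

$$\Pr\big[|H_{\mu\nu}|\ge t\big]\le(1-3\log N/N)^{N-2}=O(N^{-3}).$$

So $H$ corresponds to an interior setting with probability $1-O(1/N)$. Lemma 4, with $\delta=1/L$, completes the proof. ∎

*Part (c).* We use a block Householder factorization [14]. For distinct unit vectors $e,u$, the matrix

$$I-\frac{(e-u)(e-u)^\dagger}{1-u^\dagger e}$$

is unitary and sends $e$ to $u$. Eliminating columns in turn gives $U=P_1\cdots P_N$, where $P_i$ is unitary, and $P_i-I$ has rank at most one and is supported on coordinates $i,\dots,N$.

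Let $q=\lceil4/(K-1)\rceil$. Group the factors into at most $q$ consecutive blocks of sizes $k_b\le\lceil N/q\rceil$. Block $b$ acts on the last $N_b=N-\sum_{b'<b}k_{b'}$ coordinates, and it is the identity on the orthogonal complement of a $k_b$-dimensional subspace. It therefore equals $I+V_bC_bV_b^\dagger$, where $V_b$ is an $N_b\times k_b$ isometry and $\|C_b\|_{\rm op}\le2$.

Assign one control to the real part and one to the imaginary part of each entry of $V_b$ and $C_b/2$. Since $2N_bk_b=N_b^2-N_{b+1}^2+k_b^2$, the number of controls is

$$\sum_b(2N_bk_b+2k_b^2)=N^2+3\sum_bk_b^2\le N^2+3N\lceil N/q\rceil,$$

which is at most $KN^2$ for large $N$.

A push-pull interferometer with $\gamma=1/(1+\Lambda)$ transmits $e^{-\gamma}\sin(\gamma x)$. This covers $[-\beta,\beta]$, where $\beta=e^{-\gamma}\sin(\gamma\Lambda)>0$. Split each input into $2N$ paths and combine $2N$ paths at each output. This realizes $\beta/2N$ times any matrix of size at most $N\times N$ whose entries have real and imaginary parts in $[-1,1]$.

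Cascade three such stages for $V_b^\dagger$, $C_b/2$ and $V_b$, with the first and last sharing their controls. The result is $\frac\tau2V_bC_bV_b^\dagger$, where $\tau=(\beta/2N)^3$. Placing it in a balanced interferometer opposite a bypass of amplitude $\tau/2$ gives $\frac\tau4(I+V_bC_bV_b^\dagger)$. The cascade of all blocks realizes $e^{-\ell}U$, with $\ell\le q\log(4/\tau)=O(\log N)$ independent of $U$. ∎
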